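# Network Inspection Using Ranked Sensors with Unknown Accuracies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum network inspection game of McCann and Dahan when the defender can rank her $b_1$ sensors but does not know their accuracies. The *price of ranking* is the factor by which this reduces the expected number of detections she can guarantee. It equals 1 when the monitoring sets are disjoint and each node holds at most one sensor. We show that its supremum is exactly $f$ over networks in which every component is monitored from at most $f$ nodes. Over arbitrary networks, the supremum is $2^{\Theta(\sqrt{\log b_1})}$. If sensors may share nodes, it falls to $\Theta(\log b_1/\log\log b_1)$. All three upper bounds hold for any number of attacks and are achieved in polynomial time.

## 1. Introduction

Operators of water, gas, and power networks rely on a limited supply of sensors to detect attacks. These sensors differ in technology and age. An operator can often tell which of two devices is more reliable. The probability that a device detects a deliberate attack is much harder to estimate, since such attacks are rarely observed.

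Inspection games usually take these probabilities as inputs. Dahan, Sela, and Amin [1] treat perfect sensors. Bahamondes and Dahan [2] give exact and approximate algorithms for known, location-specific detection probabilities. McCann and Dahan [3] introduce sensors with heterogeneous accuracies and solve the game for disjoint monitoring sets. Their equilibrium uses the order of the accuracies but none of their values. They later establish such an independence in a Bayesian game with capacitated locations [4]. To our knowledge, it has not been examined for overlapping monitoring sets. We therefore ask: *how much does a defender lose by knowing only the ranking of her sensors?*

Our contributions are threefold. First, if each component is monitored from at most $f$ nodes, we construct one strategy profile that is within a factor $f$ of the equilibrium number of detections for all accuracies at once. No smaller factor is possible, even against one attack. The case $f=1$ recovers the exact solution of the disjoint game.

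Second, for arbitrary networks the worst-case loss is $2^{\Theta(\sqrt{\log b_1})}$, where $b_1$ is the number of sensors. This exceeds every power of $\log b_1$ and is below every positive power of $b_1$. On our hard instances, an informed defender detects the attack with probability tending to 1, while the guarantee of an uninformed one tends to 0.

Third, if sensors may share nodes, the worst-case loss is $\Theta(\log b_1/\log\log b_1)$, and this order is reached with disjoint monitoring sets.

Our criterion is analogous to those used in ordinal scheduling [5] and for distortion in voting [6]. The closest techniques come from simultaneous optimization [7] and from portfolios of solutions for ordered norms [8, 9]. In particular, the step vectors in Section 4.2 are essentially those behind the portfolio lower bound of Gupta, Moondra, and Singh [9]. In that setting, unknown weights are paired with the sorted coordinates of a fixed cost vector. Here, the defender randomizes over where the unknown accuracies go, and an attacker responds. This calls for a rounding procedure that is valid for all accuracies, and for hard networks that withstand randomization.

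Section 2 defines the game and the price of ranking. Section 3 treats bounded overlap, Section 4 treats arbitrary networks and shared nodes, and Section 5 concludes.

## 2. Problem Description

We use the model of [3]. A network has a set $V$ of $n$ nodes and a set $E$ of components. Node $v$ has a monitoring set $E_v\subseteq E$. We assume that $N(e):=\{v: e\in E_v\}$ is nonempty for each $e$, and call $\max_e|N(e)|$ the *overlap*. We write $[k]:=\{1,\dots,k\}$ and $x(S):=\sum_{i\in S}x_i$. Logarithms are in base 2 unless indicated.

The defender (**P1**) has $b_1$ sensors, whose accuracy vector lies in
$$\mathcal L:=\{\lambda: 1\ge\lambda_1\ge\dots\ge\lambda_{b_1}\ge0,\ \lambda_1>0\}.$$
We set $\lambda_k:=0$ for $k>b_1$ and $\Lambda(k):=\lambda_1+\dots+\lambda_k$. A positioning $s\in(V\cup\{0\})^{b_1}$ sends sensor $k$ to $s_k$, where $0$ means that the sensor is unused. Except in Section 4.3, each node receives at most one sensor. We do not require $b_1\le n$.

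An inspection strategy $\sigma$ is a distribution over positionings. It detects an attack on $e$ with probability
$$p_e(\sigma,\lambda):=\mathbb E_{s\sim\sigma}\Big[1-\prod_{k:\,s_k\in N(e)}(1-\lambda_k)\Big].$$

The attacker (**P2**) targets at most $b_2\in[|E|]$ components and maximizes the expected number of undetected attacks. He loses nothing by targeting exactly $b_2$. For $q\in\mathbb R^E$, let $\operatorname{low}(q)$ be the sum of its $b_2$ smallest entries. This function is nondecreasing, concave, and positively homogeneous. Define
$$D(\sigma,\lambda):=\operatorname{low}\big(p(\sigma,\lambda)\big),\qquad D^*(\lambda):=\max_\sigma D(\sigma,\lambda)>0.$$
Thus $D(\sigma,\lambda)$ is the expected number of detections that $\sigma$ guarantees, and the value of the game is $b_2-D^*(\lambda)$.

An *instance* consists of a network and the budgets $b_1,b_2$. Its *price of ranking* is
$$\rho:=\inf_\sigma\ \sup_{\lambda\in\mathcal L}\ \frac{D^*(\lambda)}{D(\sigma,\lambda)}.$$
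By continuity, requiring positive accuracies as in [3] does not change $\rho$.

**Example 1.** Let $E_{v_1}=E_{v_2}=\{e_1,e_2\}$, $E_{v_3}=\{e_3\}$, $b_1=2$, and $b_2=3$. The positionings $(v_1,v_2)$ and $(v_1,v_3)$ detect $2(\lambda_1+\lambda_2-\lambda_1\lambda_2)$ and $2\lambda_1+\lambda_2$ attacks. Every other positioning is weakly dominated by one of them. The ratio of the two quantities ranges over $[2/3,4/3)$. Playing the first with probability $t$ therefore secures a fraction $\min\{1-t/3,(3+t)/4\}$ of $D^*$. The best choice is $t=3/7$, so $\rho=7/6$. △

We will use two upper bounds on $D$. First, an *attack vector* is a vector $y\in[0,1]^E$ with $y(E)=b_2$. It gives the marginals of an efficiently computable distribution over sets of $b_2$ components [2, Lemma 2]. The *load* of node $v$ is $w_v:=y(E_v)$, and $w_0:=0$. By the union bound,
$$D(\sigma,\lambda)\le\sum_e y_e\,p_e(\sigma,\lambda)\le\mathbb E_{s\sim\sigma}\sum_k\lambda_kw_{s_k}.\tag{1}$$

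Second, for $x\in\mathbb R_+^V$ let
$$\phi(x):=\operatorname{low}\Big(\big(\min\{1,x(N(e))\}\big)_{e\in E}\Big).$$
This function is nondecreasing and concave with $\phi(0)=0$, so $\phi(cx)\ge c\,\phi(x)$ for $c\in[0,1]$. If $x_v$ is the expected total accuracy that $\sigma$ positions at $v$, the union bound gives
$$D(\sigma,\lambda)\le\phi(x).\tag{2}$$
Since $\operatorname{low}(q)=\max_\tau\{b_2\tau-\sum_e(\tau-q_e)^+\}$, maximizing $\phi$ over a polytope is a linear program.

Finally, with $\kappa:=1-\exp(-1)>1/2$, we have
$$1-\exp(-u)\ge\kappa\min\{1,u\}\qquad\text{for all }u\ge0.\tag{3}$$

## 3. Game-Theoretic Analysis for Monitoring Sets with Bounded Overlap

Our first theorem determines the worst-case price of ranking for every value of the overlap.

**Theorem 1.** *Let $f\ge1$ be an integer.*

1. *For every instance with overlap at most $f$, one can compute in polynomial time, without knowing $\lambda$, an inspection strategy $\sigma$ and an attack vector $y$ such that the following holds for all $\lambda\in\mathcal L$. The strategy $\sigma$ guarantees at least $D^*(\lambda)/f$ expected detections, and no inspection strategy obtains more than $fD^*(\lambda)$ against $y$.*
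2. *The supremum of $\rho$ over instances with overlap at most $f$ equals $f$, even when restricted to $b_2=1$.*

The idea is to let **P2** fill the network until every component that is not surely targeted is seen by a node of maximum load. **P1** then cycles her best sensors over these nodes, as in [1, 3], and positions the others by decreasing load. The filling step adapts the maximal dual solutions of Bar-Yehuda and Even [10]. We add the caps $y_e\le1$ and tune the node capacity to exhaust the attack budget.

**Lemma 1.** *One can compute in polynomial time an attack vector $y$ such that every component with $y_e<1$ is monitored from a node of maximum load.*

*Proof.* List the components as $e_1,\dots,e_{|E|}$. For $\theta\in[0,|E|]$, define successively
$$y_{e_i}(\theta):=\min\Big\{1,\ \min_{v\in N(e_i)}\Big(\theta-\sum_{j<i:\,e_j\in E_v}y_{e_j}(\theta)\Big)\Big\}.$$
By induction, these values are nonnegative and no load exceeds $\theta$. If $y_{e_i}(\theta)<1$, some node of $N(e_i)$ has load exactly $\theta$. The total $g(\theta):=\sum_ey_e(\theta)$ is continuous, with $g(0)=0$ and $g(|E|)=|E|$. Hence $g(\theta)=b_2$ for some $\theta$, which gives the required vector.

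To find $\theta$, we use parametric search [11]. Maintain an interval $[\theta^-,\theta^+]$ with $g(\theta^-)\le b_2\le g(\theta^+)$ on which $y_{e_1},\dots,y_{e_{i-1}}$ are affine. On this interval, $y_{e_i}$ is a minimum of at most $n+1$ affine functions, whose coefficients are integers with $O(|E|)$ bits. Evaluate $g$ at its at most $n$ breakpoints, and keep a piece whose endpoints still bracket $b_2$. After $|E|$ steps, $g$ is affine on the interval. ∎

*Proof of Theorem 1, part 1.* Take $y$ from Lemma 1. Order the nodes so that $w_{v_1}\ge\dots\ge w_{v_n}$, and let $k^*$ be the number of nodes of maximum load. The strategy $\sigma$ draws $l\in[k^*]$ uniformly. It sends each sensor $k\le k^*$ to $v_{1+((k+l)\bmod k^*)}$, and each sensor $k$ with $k^*<k\le n$ to $v_k$.

Fix $\lambda$. The expected accuracy $x_{v_k}$ equals $\bar\lambda:=\Lambda(k^*)/k^*$ for $k\le k^*$, and equals $\lambda_k\le\bar\lambda$ otherwise. Since the first $k^*$ loads are equal,
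$$B:=\sum_{k=1}^n\lambda_kw_{v_k}=\sum_vx_vw_v.$$
By (1) and the rearrangement inequality, no strategy detects more than $B$ attacks against $y$. In particular, $D^*(\lambda)\le B$.

Let $q_e:=\max_{v\in N(e)}x_v$. Then $q_e\le p_e(\sigma,\lambda)$ and $q_e\le\bar\lambda$. Moreover, $q_e<\bar\lambda$ implies $y_e=1$ by Lemma 1. Thus every set $T$ of $b_2$ components satisfies
$$\sum_{e\in T}q_e\ \ge\ b_2\bar\lambda-\sum_{e\in E}(\bar\lambda-q_e)\ =\ b_2\bar\lambda-\sum_{e\in E}y_e(\bar\lambda-q_e)\ =\ \sum_{e\in E}y_eq_e.$$
Since $q_e\ge x(N(e))/f$, the last sum is at least $\sum_vx_vw_v/f$. We obtain
$$B/f\le D(\sigma,\lambda)\le D^*(\lambda)\le B,$$
which proves both guarantees. ∎

For the converse, we build a network in which the accuracies of the weak sensors determine where the best sensor is needed.

*Proof of Theorem 1, part 2.* Since $1\le\rho\le f$, we may assume $f\ge2$. Fix an integer $K\ge2$ and create $K$ disjoint sections. Section $i$ has a set $P_i$ of $K^i$ nodes, and a set $Q_i$ formed by $K^{2K+1-i}$ disjoint groups of $f-1$ nodes. For each node of $P_i$ and each group of $Q_i$, one component is monitored from exactly these $f$ nodes. Let $b_1=n$ and $b_2=1$.

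Let $r_i$ be the total number of nodes in the sections $j>i$, and let $\alpha_i:=1/(K+\dots+K^i)$. Section $j$ has at most $fK^{2K+1-j}$ nodes, so
$$r_i\le2fK^{2K-i},\qquad(1-1/K)K^{-i}\le\alpha_i\le K^{-i}.$$
Let $\lambda^i$ consist of one entry $1$, then $r_i$ entries $\alpha_i/f$, then zeros.

Knowing $\lambda^i$, **P1** positions sensor 1 uniformly in $P_1\cup\dots\cup P_i$ and fills the sections $j>i$ with the next $r_i$ sensors. Every component is then detected with probability $\alpha_i$ or $1-(1-\alpha_i/f)^f$. Therefore
$$D^*(\lambda^i)\ge1-\exp(-\alpha_i)\ge\alpha_i(1-\alpha_i)\ge(1-1/K)^2K^{-i}.$$

Now fix any $\sigma$, and choose $i$ with $\Pr_\sigma(s_1\in P_i)\le1/K$. Let **P2** target a uniformly random component of section $i$. The loads are $K^{-i}$ on $P_i$, $K^{-(2K+1-i)}\le K^{-i-1}$ on $Q_i$, and zero elsewhere. Under $\lambda^i$, the right side of (1) has three contributions:

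- Sensor 1 contributes at most $2K^{-i-1}$.
- The other sensors in $P_i$ contribute at most $|P_i|K^{-i}\alpha_i/f\le K^{-i}/f$.
- The other sensors in $Q_i$ contribute at most $r_i(\alpha_i/f)K^{-(2K+1-i)}\le2K^{-i-1}$.

Hence $\rho\ge(1-1/K)^2/(1/f+4/K)$, which tends to $f$ as $K\to\infty$. ∎

For $b_2=1$, the heuristic of [3] cycles the sensors over a minimum set cover. It turns out to have the best possible guarantee in terms of the overlap.

**Corollary 1.** *If $b_2=1$ and the overlap is at most $f$, cycling over a minimum set cover guarantees $D^*(\lambda)/f$ for all $\lambda$. No rule that uses only the ranking achieves a smaller factor on all such instances.*

*Proof.* If the cover has size $m$, cycling guarantees $\Lambda(m)/m$. When $b_2=1$, a component with $y_e=1$ is also monitored from a node of maximum load. Hence the $k^*$ nodes above form a cover, and $k^*\ge m$. The loads sum to at most $f$, so each is at most $f/m$. Thus $D^*(\lambda)\le B\le f\Lambda(m)/m$. The last claim is part 2 of Theorem 1. ∎

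## 4. General Case Approximation

The lower bound in Section 3 uses many sensors and small detection probabilities. We now leave the overlap unrestricted and bound $\rho$ in terms of $b_1$.

**Theorem 2.** *As $b_1\to\infty$, the supremum of $\rho$ over instances with $b_1$ sensors lies between $2^{(1-o(1))\sqrt{\log b_1}}$ and $2^{(2+o(1))\sqrt{\log b_1}}$. More precisely:*

1. *Let $L=\lceil\sqrt{\log(2b_1)}\rceil$. Every instance has a strategy $\sigma$, which can be sampled in polynomial time, such that for all $\lambda\in\mathcal L$,*
$$D(\sigma,\lambda)\ge\frac{D^*(\lambda)}{2L^2(L+1)4^L}.$$
2. *Let $b_1\ge32$ and $L=\lfloor\sqrt{\log(b_1/2)}\rfloor$. There is an instance with $b_2=1$, and with at most $b_1^{1+o(1)}$ nodes and components, in which every $\sigma$ admits a $\lambda\in\mathcal L$ with*
$$D^*(\lambda)\ge1-\exp(-L)\qquad\text{and}\qquad D(\sigma,\lambda)\le3L^3\,2^{-L}.$$

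### 4.1. Solution Approach

We first give a relaxation whose rounding does not use $\lambda$. Let $h:=\lfloor\log(2b_1)\rfloor$, so that $2^{h-1}\le b_1<2^h$. For $0\le j<h$, let $\mu_j(\lambda):=\Lambda(2^j)/2^j$ be the mean accuracy of the best $2^j$ sensors. Define
$$Z:=\big\{(z^0,\dots,z^{h-1}): z^j\in[0,1]^V,\ z^j(V)\le2^j\big\},\qquad\psi(z,\mu):=\phi\Big(\sum_j\mu_jz^j\Big).$$

We use dependent rounding [12] in the following form. Given $\zeta\in[0,1]^V$, one can sample in polynomial time a set $S\subseteq V$ such that $|S|\le\lceil\zeta(V)\rceil$ always holds, and
$$\Pr(S\cap W=\emptyset)\le\prod_{v\in W}(1-\zeta_v)\qquad\text{for all }W\subseteq V.\tag{4}$$

For $z\in Z$, the strategy $\sigma^z$ draws $j$ uniformly from $\{0,\dots,h-1\}$ and rounds $z^j$ to a set $S$. It then assigns sensors to $S$ by a uniformly random injection from $S$ into $[2^j]$.

**Lemma 2.** *For every $\lambda\in\mathcal L$,*
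$$D^*(\lambda)\le\max_{z\in Z}\psi(z,\mu(\lambda)),\qquad\text{and}\qquad D(\sigma^z,\lambda)\ge\frac{\psi(z,\mu(\lambda))}{2h}\quad\text{for all }z\in Z.$$

*Proof.* Write $\mu=\mu(\lambda)$. Under an optimal strategy, let $z^j_v$ be the probability that $v$ receives a sensor with index in $[2^j,2^{j+1})$. There are at most $2^j$ such sensors, each of accuracy at most $\mu_j$. Hence $z\in Z$, and (2) gives the first inequality.

For the second, fix $e$ and condition on $j$ and $S$. The sensors that monitor $e$ form a uniformly random subset of $[2^j]$ of size $|S\cap N(e)|$. By Maclaurin's inequality, they all miss with probability at most $(1-\mu_j)^{|S\cap N(e)|}$.

Let $W$ contain each node of $N(e)$ with probability $\mu_j$, independently of the other nodes and of $S$. Given $j$, inequality (4) yields
$$\mathbb E\big[(1-\mu_j)^{|S\cap N(e)|}\big]=\Pr(S\cap W=\emptyset)\le\prod_{v\in N(e)}(1-\mu_jz^j_v)\le\exp\big(-\mu_jz^j(N(e))\big).$$
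By (3),
$$p_e(\sigma^z,\lambda)\ge\frac1{2h}\sum_j\min\{1,\mu_jz^j(N(e))\}\ge\frac1{2h}\min\Big\{1,\sum_j\mu_jz^j(N(e))\Big\}.$$
Applying $\operatorname{low}$ completes the proof. ∎

It thus suffices to guess the partial sums of $\lambda$ approximately. On a log-log scale they form a nondecreasing 1-Lipschitz function. We encode it with one bit per step, as Kolmogorov and Tikhomirov do for Lipschitz classes [13].

**Proposition 1.** *Let $R\ge2$ and $L$ be integers with $R^L\ge2b_1$. By solving $(L+1)2^L$ linear programs, one obtains a list of as many strategies such that, for every $\lambda\in\mathcal L$, one of them guarantees $D^*(\lambda)/(2hR)$.*

*Proof.* A *signature* is an integer sequence $a=(a_0,\dots,a_L)$ with $-L\le a_0\le0$ and all increments in $\{0,1\}$. There are $(L+1)2^L$ signatures. For $0\le j<h$, choose $t<L$ with $R^t\le2^j<R^{t+1}$, and set
$$\mu^a_j:=\begin{cases}R^{a_t}/2^j&\text{if }a_{t+1}=a_t,\\ R^{a_t-t}&\text{if }a_{t+1}=a_t+1.\end{cases}$$
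Let $z(a)$ maximize $\psi(\cdot,\mu^a)$ over $Z$. The list consists of the strategies $\sigma^{z(a)}$.

Suppose first that $\lambda_1\ge R^{-L}$. Since $\Lambda(k)$ is nondecreasing and $\Lambda(k)/k$ is nonincreasing, $a_t:=\lfloor\log_R\Lambda(R^t)\rfloor$ defines a signature. For $R^t\le k\le R^{t+1}$, the same two facts give:

- If $a_{t+1}=a_t$, then $R^{a_t}\le\Lambda(k)<R^{a_t+1}$.
- If $a_{t+1}=a_t+1$, then $R^{a_t-t}\le\Lambda(k)/k<R^{a_t-t+1}$.

Therefore $\mu^a\le\mu(\lambda)\le R\mu^a$, and every $z\in Z$ satisfies
$$\psi(z,\mu(\lambda))\le R\,\psi(z,\mu^a)\le R\,\psi(z(a),\mu^a)\le R\,\psi(z(a),\mu(\lambda)).\tag{5}$$

If $\lambda_1<R^{-L}$, write $\lambda=c\lambda'$ with $\lambda'_1=R^{-L}$ and $c<1$. For every $z\in Z$, the entries of $\sum_j\mu_j(\lambda')z^j$ sum to at most $2^hR^{-L}\le1$. The truncation in $\phi$ is then inactive, so $\psi(z,\mu(\lambda))=c\,\psi(z,\mu(\lambda'))$. The inequality between the outer terms of (5) thus holds for $\lambda$, with the signature of $\lambda'$.

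In both cases, Lemma 2 gives the claim. ∎

The resulting procedure is as follows.

> **Algorithm 1: Inspection with ranked sensors**
>
> **Input:** The network and the budgets $b_1,b_2$.
>
> 1. Set $L\gets\lceil\sqrt{\log(2b_1)}\rceil$ and $R\gets2^L$.
> 2. Draw a signature $a$ uniformly at random.
> 3. Compute $z(a)$ by linear programming.
> 4. Return a positioning drawn from $\sigma^{z(a)}$.

*Proof of Theorem 2, part 1.* We have $R^L\ge2b_1$ and $h\le L^2$. For each $\lambda$, Algorithm 1 uses the strategy given by Proposition 1 with probability at least $1/((L+1)2^L)$. Since $D(\cdot,\lambda)$ is concave and nonnegative, the total loss is a factor of at most $2hR(L+1)2^L\le2L^2(L+1)4^L$. ∎

### 4.2. Worst-Case Study

We next show that guessing cannot be avoided. In the network below, the components are divided into many classes. For each accuracy vector in a large family, the weak sensors can protect every class but one. That class needs the best sensor, and the ranking does not reveal which class it is.

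**Proposition 2.** *Let $R\ge L\ge2$ be integers and $b_1\ge2R^L$. There is an instance with $b_2=1$, an index set $F$ with $|F|\ge2^L/L^2$, distinct nodes $u_a$, and vectors $\lambda^a\in\mathcal L$ for $a\in F$, such that for all $a$ and $\sigma$,*
$$D^*(\lambda^a)\ge1-\exp(-L),\qquad D(\sigma,\lambda^a)\le\Pr\nolimits_\sigma(s_1=u_a)+2L^3/R.$$
*The instance has at most $2^L+2R^L$ nodes and $2^LR^L$ components.*

*Proof.* **Accuracies.** Following the idea in [9], consider the $2^{L-1}$ sequences $(a_0,\dots,a_L)$ with $a_0=a_1=0$ and increments in $\{0,1\}$. Their sums take at most $\binom L2+1\le L^2/2$ values. Let $F$ be a largest set of such sequences with a common sum. Then $|F|\ge2^L/L^2$. For any distinct $a,a'\in F$, some $t\in[L]$ has $a_t\ge a'_t+1$.

The vector $\lambda^a$ consists of blocks $t=0,\dots,L$, followed by zeros. Block $t$ has $R^t$ entries equal to $R^{a_t-t}$. This uses at most $2R^L$ entries, and $\lambda^a\in\mathcal L$ because $a_t-t$ is nonincreasing. Sensor 1 is perfect, and every other sensor has accuracy at most $1/R$. The partial sums satisfy
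$$\Lambda^a(R^t)\le\sum_{i=0}^tR^{a_i}\le(L+1)R^{a_t}.\tag{6}$$

**Network.** Create a node $u_a$ for each $a\in F$. For each $t\in[L]$, create a pool $P_t$ of $R^t$ nodes, indexed by the residues modulo $R^t$. The components are the pairs $(a,i)\in F\times[R^L]$, and we call $a$ the class of $(a,i)$.

Component $(a,i)$ is monitored from $u_a$ and, in each pool $P_t$, from the $LR^{t-a_t-1}$ cyclically consecutive nodes starting at $i$. This number is an integer no larger than $R^t$, since $0\le a_t\le t-1$ and $L\le R$.

**Informed defender.** Given $\lambda^a$, position sensor 1 at $u_a$ and fill each pool $P_t$ with block $t$. Attacks on class $a$ are surely detected. For a class $a'\ne a$, choose $t$ with $a_t\ge a'_t+1$. The sensors in $P_t$ that monitor any given component of this class have total accuracy
$$LR^{t-a'_t-1}\cdot R^{a_t-t}\ge L.$$
They all miss with probability at most $\exp(-L)$.

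**Arbitrary defender.** Let **P2** target a uniformly random component of class $a$. The load is $1$ at $u_a$, $LR^{-a_t-1}$ at each node of $P_t$, and zero elsewhere. Under $\lambda^a$, node $u_a$ contributes at most $\Pr_\sigma(s_1=u_a)+1/R$ to the right side of (1). Pool $P_t$ holds at most $R^t$ sensors, so by (6) it contributes at most $L(L+1)/R$. Summing over the pools and using $1+L^2(L+1)\le2L^3$ proves the claim. ∎

*Proof of Theorem 2, part 2.* Apply Proposition 2 with $R=2^L$, noting that $2R^L=2^{L^2+1}\le b_1$. For any $\sigma$, some $a\in F$ has $\Pr_\sigma(s_1=u_a)\le L^22^{-L}$. Then $D(\sigma,\lambda^a)\le(L^2+2L^3)2^{-L}\le3L^32^{-L}$. ∎

The two propositions also determine how much **P1** must learn about her sensors to reduce the loss to a given factor $\alpha$. Let $M(b_1,\alpha)$ be the least $M$ such that every instance with $b_1$ sensors has a list of $M$ strategies containing, for each $\lambda$, one that guarantees $D^*(\lambda)/\alpha$. Then $\lceil\log M(b_1,\alpha)\rceil$ is the number of bits of advice that she needs.

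**Corollary 2.** *If $b_1\to\infty$, $\log\log b_1=o(\log\alpha)$, and $\log\alpha=o(\sqrt{\log b_1})$, then*
$$\log M(b_1,\alpha)=(1+o(1))\,\frac{\log b_1}{\log\alpha}.$$

*Proof.* Proposition 1 with $R=\lfloor\alpha/(2h)\rfloor$ and $L=\lceil\log_R(2b_1)\rceil$ gives $M\le(L+1)2^L$.

For the lower bound, use Proposition 2 with $R=\lceil8\alpha\log^3b_1\rceil$ and $L=\lfloor\log_R(b_1/2)\rfloor$. Then $D^*(\lambda^a)\ge1/2$ and $2L^3/R\le1/(4\alpha)$. A strategy that serves $\lambda^a$ must therefore have $\Pr(s_1=u_a)\ge1/(4\alpha)$. Each strategy serves at most $4\alpha$ members of $F$, so $M\ge2^L/(4\alpha L^2)$.

In both cases, $L=(1+o(1))\log b_1/\log\alpha$ and $\log\alpha=o(L)$. ∎

### 4.3. Shared Nodes

Proposition 2 relies on each pool having limited room. We now allow every positioning in $(V\cup\{0\})^{b_1}$, in both $D$ and $D^*$. As noted in [3], this is the special case of the model in which every node has $b_1$ copies. Copying raises the overlap, so Theorem 1 no longer gives $\rho=1$ for disjoint monitoring sets.

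**Theorem 3.** *Suppose that sensors may share nodes. The supremum of $\rho$ over instances with $b_1$ sensors is $\Theta(\log b_1/\log\log b_1)$. The upper bound is achieved by a strategy that can be sampled in polynomial time. The lower bound holds with disjoint monitoring sets and identical sensors of unknown accuracy. If $b_2=1$, then $\rho\le1/\kappa<1.59$.*

*Proof.* **Upper bounds.** For a distribution $\pi$ on $V$, let $\sigma^\pi$ position the sensors independently according to $\pi$. Let $\Phi(t):=\max_\pi\phi(t\pi)$, and note that $\Phi(t)/t$ is nonincreasing. For $t=\Lambda(b_1)$,
$$p_e(\sigma^\pi,\lambda)=1-\prod_k\big(1-\lambda_k\pi(N(e))\big)\ge1-\exp\big(-t\,\pi(N(e))\big).$$
Hence (2) and (3) give
$$D^*(\lambda)\le\Phi(t),\qquad D(\sigma^\pi,\lambda)\ge\kappa\,\phi(t\pi).\tag{7}$$
If $b_2=1$, then $\phi(t\pi)=\min\{1,t\min_e\pi(N(e))\}$. A single $\pi$ is then optimal for all $t$, and $\rho\le1/\kappa$.

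For general $b_2$, we average over geometric scales, in the spirit of [7]. Assume $b_1\ge8$ and let $r:=\lfloor\frac12\log h\rfloor\ge1$, so that $r2^r\le h$. For $-h\le j<h$, let $\pi^j$ attain $\Phi(2^j)$. Let $\pi$ be the average of these $2h$ distributions. We claim that
$$\phi(t\pi)\ge\frac r{2h}\,\Phi(t)\qquad\text{for all }0<t\le b_1.$$
Both sides are linear in $t$ on $(0,1]$, so assume $t\ge1$. Let $J$ be the set of the $r$ indices $j$ with $t2^{-r}<2^j\le t$. For $j\in J$, we have $rt/(2h)\le2^j$, and therefore
$$\phi\Big(\frac{rt}{2h}\,\pi^j\Big)\ge\frac{rt}{2h}\cdot\frac{\Phi(2^j)}{2^j}\ge\frac r{2h}\,\Phi(t).$$
Since $t\pi\ge\frac1r\sum_{j\in J}\frac{rt}{2h}\pi^j$, the claim follows from the monotonicity and concavity of $\phi$. By (7), $\rho\le2h/(\kappa r)=O(\log b_1/\log\log b_1)$.

**Lower bound.** For $b_1\ge16$, let $K\ge2$ be the largest integer with $K^{2K}\le b_1$. Then $K=\Theta(\log b_1/\log\log b_1)$. For $i\in[K]$, create a section of $K^{2i}$ nodes, each monitoring $K^{K-i}$ components of its own. Let $b_2=|E|$, and let all entries of $\lambda^i$ equal $K^{2i}/b_1$. Taking $\pi$ uniform on section $i$ in (7) gives $D^*(\lambda^i)\ge\kappa K^{K+i}$.

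Under any $\sigma$, some section $i$ receives at most $b_1/K$ sensors in expectation. With accuracies $\lambda^i$, the expected detections are bounded as follows:

- Section $i$ yields at most $K^{2i-1}K^{K-i}=K^{K+i-1}$.
- The later sections yield at most $K^{2i}K^{K-i-1}=K^{K+i-1}$ in total.
- The earlier sections contain at most $2K^{K+i-1}$ components in total.

Thus $D(\sigma,\lambda^i)\le4K^{K+i-1}$, and $\rho\ge\kappa K/4$. ∎

## 5. Conclusion

We measured the detection performance that a defender gives up when she knows only the ranking of her sensors. The worst-case factor is exactly $f$ for overlap at most $f$. It is $2^{\Theta(\sqrt{\log b_1})}$ for arbitrary networks, and $\Theta(\log b_1/\log\log b_1)$ when sensors may share nodes. Our bounds place the constant in the exponent of Theorem 2 between 1 and 2, and we have not determined it. Another question for future work is the price of ranking on geometrically structured networks, such as pipeline systems.
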